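\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\bsone}{\boldsymbol{1}}
\allowdisplaybreaks

\title{Unbiased gradient estimation characterizes learning at the Rademacher rate in bounded conditional stochastic optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the global minimization of a nested expectation over a general class of bounded inner functions with values in a space of fixed dimension, using $n$ samples on average. Without nesting, the excess risk is at most a multiple of the Rademacher complexity of the class whenever the loss is Lipschitz continuous. We prove that, with nesting, such a bound holds for all classes if and only if the gradient of the outer function has an unbiased estimator with bounded variance whose sample size is independent of the data and has finite mean. More generally, for every continuous outer function, we determine up to constant factors the largest minimax excess risk among classes of Rademacher complexity at most $r$, for $\sqrt{(\log n)/n}\lesssim r\leq 1$. It is governed by how well the outer function can be approximated by functions that have such an estimator. The lower bound holds against all adaptive sampling algorithms. We also obtain matching rates, outside the boundary cases, for classes with polynomial metric entropy. The results concern the number of samples and not the running time.
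\end{abstract}

\noindent{\small\textbf{AMS subject classifications:} 65C05, 62C20, 68Q32, 90C15}

\section{Introduction}\label{sec:intro}
This paper is concerned with the number of samples needed to solve
\begin{align}\label{eq:CSO}
 \min_{g\in\Gcal}F(g)\quad\text{with}\quad F(g)=\EE_{\xi}\left[f\left(\EE_{\eta\mid\xi}[g(\xi,\eta)]\right)\right],
\end{align}
where $\Gcal$ is a known class of $\RR^k$-valued functions, $f$ is a known real-valued function, and the law of $(\xi,\eta)$ is accessible only through joint and conditional sampling. This is \emph{conditional stochastic optimization (CSO)} \cite{HCH20,HZCH20}. Usually $\Gcal$ is indexed by a vector in $\RR^d$. We assume neither a parametrization nor convexity, and we ask for a global minimum. The following example shows why this generality is wanted.

\begin{example}\label{exm:iv}
In instrumental variable regression with outcome $Y$, input $X$ and instrument $Z$, one minimizes
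\[ \EE_{Y,Z}\left[f\left(Y-\EE_{X\mid Z}[\varphi(X)]\right)\right] \]
over a class of functions $\varphi$, see \cite[Example~1]{GK23}. This is \eqref{eq:CSO} with $\xi=(Y,Z)$, with $\eta$ drawn from the law of $X$ given $Z$, and with $g=Y-\varphi(\eta)$. Typical classes are balls of reproducing kernel Hilbert spaces and neural networks with bounded weight norms. They have infinitely or very many parameters, but on bounded inputs their Rademacher complexity is $O(n^{-1/2})$ regardless of that number \cite{BM02,GRS18}.
\end{example}

If there is no inner expectation, the contraction inequality \cite{LT91,M16} shows that $n$ samples give an excess risk of order at most
\begin{align}\label{eq:contraction}
 \|\nabla f\|_\infty\,\Rad_n(\Gcal),
\end{align}
where $\Rad_n(\Gcal)$ is the Rademacher complexity. This bound separates the loss from the class, so that any estimate of $\Rad_n(\Gcal)$ becomes a learning guarantee. For \eqref{eq:CSO} the argument breaks down, since the argument of $f$ is never observed. One has to divide the budget between outer and inner samples, and the same samples must serve all $g\in\Gcal$.

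For classes indexed by a subset of $\RR^d$, Hu, Chen and He \cite{HCH20} showed that the nested sample average reaches accuracy $\varepsilon$ with about $d\varepsilon^{-4}$ samples if $f$ is Lipschitz continuous and $d\varepsilon^{-3}$ samples if $f$ is smooth. Using multilevel Monte Carlo (MLMC) methods, \c{S}en, Hu and Kuhn \cite{SHK26} reduced the dependence on $\varepsilon$ to $\varepsilon^{-2}$ up to logarithms, for any fixed number of nested stages. Gradient methods \cite{HZCH20,HCH21} give guarantees for convex objectives or for stationary points. In this line of work, Goda and Kitade \cite{GK23} combined antithetic coupling with the randomization of \cite{M11,RG15} (see also \cite{BG15}). They proved that, if $f$ has a bounded and H\"older continuous Hessian and some moments are finite, then the gradient can be estimated without bias, with finite variance and at finite expected cost. They noted that this does not improve the known complexity of CSO, and asked which conditions are necessary for their estimator to have these properties. Recently Nguyen \cite{N26} obtained sharp costs and criteria for unbiased estimation for two explicit families of outer functions, in a problem with one scalar decision variable.

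Our aim is to show that estimators of the kind studied in \cite{GK23} are exactly what decides the statistical difficulty of \eqref{eq:CSO} over general classes. We work with bounded inner functions and fixed $k$. Let $w(\nabla f)^2$ be the smallest product of expected cost and second moment among unbiased estimators of $\nabla f(\EE[Y])$ whose sample size is independent of the data. We prove that the counterpart of \eqref{eq:contraction} is
\[ w(\nabla f)\,\Rad_n(\Gcal), \]
and that, for each individual $f$, the factor $w(\nabla f)$ is the best one valid for all classes, up to a constant. In particular, if no such estimator exists, then no algorithm attains the Rademacher rate for all classes. For every continuous $f$ we identify the worst-case rate that takes its place, as long as the complexity is at least of order $\sqrt{(\log n)/n}$. We then treat the special case of classes with polynomial metric entropy.

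\section{Optimization by unbiased gradient estimation}\label{sec:main}
\subsection{Problem setting}
Fix $k\in\NN$ and let $Q=[-1,1]^k$ and $f\in C(Q)$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $k$ and may change from line to line. We write $\|\cdot\|_2$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum of the Euclidean norm of a function, and $z=(\xi,\eta)$.

A \emph{class} is a countable set $\Gcal$ of measurable functions of $z$ with values in $2Q=[-2,2]^k$, where $z$ ranges over a standard Borel space. Countability only serves to avoid measurability questions. A law of $z$ is \emph{admissible} if $\EE_{\eta\mid\xi}[g]\in Q$ almost surely for every $g\in\Gcal$. Thus the conditional means lie in the domain of $f$, and the observations may exceed this domain by a fixed margin. If all $g$ take values in $Q$, then every law is admissible. A dependence of the loss on a bounded label can be absorbed into $g$, as in Example~\ref{exm:iv}.

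An algorithm knows $f$ and $\Gcal$. In each step, at unit cost, it either draws a new pair $(\xi,\eta)$, or draws a new $\eta$ conditionally on one of the previous outer samples. It may randomize, and all its decisions may depend on the past. It finally returns some $\widehat g\in\Gcal$. The \emph{minimax excess risk} is
\[ e_n(f,\Gcal)=\inf_{\text{algorithms}}\ \sup_{\text{admissible laws}}\left(\EE[F(\widehat g)]-\inf_{g\in\Gcal}F(g)\right), \]
where the infimum is over algorithms whose expected cost is at most $n$ under every admissible law. We measure the size of a class by its distribution-free Rademacher complexity
\[ \Rad_n(\Gcal)=\sup_{z_1,\ldots,z_n}\frac1n\,\EE\left[\sup_{g\in\Gcal}\sum_{i=1}^n\langle\epsilon_i,g(z_i)\rangle\right], \]
where the $\epsilon_i$ are independent and uniform on $\{\pm1\}^k$.

\subsection{Unbiased estimators}
Let $h$ be a function on $Q$ with values in $\RR$ or $\RR^k$. An \emph{estimator of $h$} consists of a random seed $S$, a sample size $M=M(S)\geq1$ and a statistic $T=T(S;Y_1,\ldots,Y_M)$ such that
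\[ \EE[T]=h(\EE[Y_1]) \]
whenever $Y_1,Y_2,\ldots$ are i.i.d., independent of $S$, take values in $2Q$ and have mean in $Q$. As for the randomized MLMC estimator of \cite{GK23}, the sample size is drawn before the data are seen. Let $V$ be the supremum of $\EE[\|T\|_2^2]$ over all such input laws, and define
\[ w(h)=\inf\sqrt{\EE[M]\,V}\in[0,\infty], \]
the infimum being over all estimators of $h$. For bounded $h$, we have $w(h)<\infty$ exactly when there is an estimator with bounded variance and finite expected cost. We set $w(\nabla f)=\infty$ if $f\notin C^1(Q)$. The following facts are proved in Appendix~\ref{app:w}.

\begin{lemma}\label{lem:w}
\begin{enumerate}
\item[(a)] $w$ is absolutely homogeneous and subadditive, and $\|h\|_\infty\leq w(h)$.
\item[(b)] If $w(h)<\infty$, then $h\in C^1(Q)$ and its partial derivatives are bounded by $Cw(h)$.
\item[(c)] If $f_j\to f$ uniformly and $\limsup_j w(\nabla f_j)\leq B$, then $w(\nabla f)\leq\sqrt k\,B$.
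\item[(d)] Let $0<t\leq1$. If $h$ extends to a $C^2$ function on $\RR^k$ that is bounded by $1$ and whose second partial derivatives are bounded by $t^{-2}$, then $h$ has an estimator with $\EE[M]\leq Ct^{-2}$ and $V\leq C$.
\end{enumerate}
\end{lemma}

An estimator of $\nabla f$ can compare any two members $g,g'$ of a class. Define a \emph{cluster} to consist of a seed $S$, a uniform variable $U$ on $[0,1]$, an outer sample $\xi$ and conditionally i.i.d.\ inner samples $\eta_0,\ldots,\eta_M$. With $z_m=(\xi,\eta_m)$ and $g_U=g'+U(g-g')$, let
\begin{align}\label{eq:link}
 X(g,g')=\left\langle T(S;g_U(z_1),\ldots,g_U(z_M)),\ g(z_0)-g'(z_0)\right\rangle.
\end{align}
The two factors are independent given $(\xi,U)$. Integrating $\nabla f$ along the segment between the two conditional means, we get
\begin{align}\label{eq:linkmoments}
 \EE[X(g,g')]=F(g)-F(g'),\qquad \EE\left[X(g,g')^2\mid z_0\right]\leq V\|g(z_0)-g'(z_0)\|_2^2.
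\end{align}
Since $M$ does not depend on the data, one cluster serves all pairs $(g,g')$.

Our algorithm approximates each $g$ by a chain of functions from finite sets, and estimates each link by a median of means of \eqref{eq:link}. The combination of robust mean estimation with generic chaining is due to Bartl and Mendelson \cite{BM25}. They assume that $L_2$ distances in the class are known up to a constant factor, and that the $L_4$ and $L_2$ norms are equivalent on it. Neither is available here. We construct the chain from a pilot sample and show that this loses only a constant factor (Lemma~\ref{lem:transfer}).

\subsection{Theoretical analysis}
For $f\in C(Q)$ and $r\geq0$, define
\[ K(f,r)=\inf\left\{\|f-\tilde f\|_\infty+r\,w(\nabla\tilde f):\ w(\nabla\tilde f)<\infty\right\}. \]
The main result of this paper is the following.

\begin{theorem}\label{thm:main1}
There exist $c,C>0$, depending only on $k$, such that the following holds for every $f\in C(Q)$.
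\begin{enumerate}
\item[(i)] For every $n\in\NN$ and every class $\Gcal$, we have $e_n(f,\Gcal)\leq C\,K(f,\Rad_n(\Gcal))$.
\item[(ii)] For every $n\geq2$ and $C\sqrt{(\log n)/n}\leq r\leq1$, there is a finite class $\Gcal$ with $\Rad_n(\Gcal)\leq r$ and $e_n(f,\Gcal)\geq c\,K(f,r)$.
\end{enumerate}
\end{theorem}

The two parts are proved in Appendices~\ref{app:upper} and~\ref{app:lower}. Together they show that, in the worst case over classes, it is optimal to replace $f$ by a nearby function whose gradient can be estimated without bias. Letting $r\to0$, we obtain the characterization announced in the introduction.

\begin{corollary}\label{cor:equiv}
For $f\in C(Q)$, let $\kappa(f)\in[0,\infty]$ be the smallest constant such that $e_n(f,\Gcal)\leq\kappa(f)\Rad_n(\Gcal)$ for all $n$ and all classes $\Gcal$. Then
\[ c\,w(\nabla f)\leq\kappa(f)\leq C\,w(\nabla f). \]
\end{corollary}

\begin{proof}
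The upper bound is Theorem~\ref{thm:main1}(i) with $\tilde f=f$. If $\kappa(f)<\infty$, then part (ii) with $n$ large gives $K(f,r)\leq C\kappa(f)r$ for every $r\in(0,1]$. Hence there are $f_j\to f$ with $\limsup_jw(\nabla f_j)\leq C\kappa(f)$, and Lemma~\ref{lem:w}(c) applies.
\end{proof}

We now evaluate $K(f,r)$ under the usual smoothness assumptions. For $s>0$, let $H^s$ be the unit ball of the H\"older space on $\RR^k$. That is, the derivatives of order at most $\lceil s\rceil-1$ are bounded by $1$, and those of order $\lceil s\rceil-1$ are H\"older continuous with exponent $s-\lceil s\rceil+1$ and constant $1$. Thus $s=1$ corresponds to Lipschitz functions, $s=2$ to Lipschitz gradients, and $s>2$ to the smoothness assumed in \cite{GK23}.

\begin{corollary}\label{cor:rates}
Let $f\in H^s$, $0<r\leq1$ and $\Rad_n(\Gcal)\leq r$. Then, with $C$ depending on $k$ and $s$,
\[ e_n(f,\Gcal)\leq C\times\begin{cases} r, & \text{if $s>2$,}\\ r\log(2/r), & \text{if $s=2$,}\\ r^{s/2}, & \text{if $s<2$.}\end{cases} \]
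For $s<2$ and $f(x)=|x_1|^s$ on $Q$, the order $r^{s/2}$ is attained by some class whenever $r$ lies in the range of Theorem~\ref{thm:main1}(ii). Moreover, $\kappa(f)=\infty$ for every $f\in C(Q)\setminus C^2(Q)$, and also for some $f\in C^2(Q)$.
\end{corollary}

\begin{proof}
The Littlewood--Paley decomposition gives $f=\sum_{\ell\geq0}f_\ell$, where the derivatives of $f_\ell$ of order $0\leq i\leq3$ are bounded by $C2^{(i-s)\ell}$. By Lemma~\ref{lem:w}(d) with $t=2^{-\ell}$, the functions $f_\ell$ and $\nabla f_\ell$ have estimators with
\begin{align}\label{eq:pieces}
 \EE[M]\leq C4^\ell,\qquad V\leq C4^{-s\ell}\ \text{ for $f_\ell$},\qquad V\leq C4^{(1-s)\ell}\ \text{ for $\nabla f_\ell$}.
\end{align}
Taking $\tilde f=\sum_{4^\ell\leq1/r}f_\ell$, we get $K(f,r)\leq C\sum_\ell2^{-s\ell}\min(1,r4^\ell)$, which gives the three bounds.

Let $e_1$ be the first unit vector. By Lemma~\ref{lem:w}(b), the second derivatives of any $\tilde f$ are bounded by $Cw(\nabla\tilde f)$, so that
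\[ \left|f(\sqrt r\,e_1)-2f(0)+f(-\sqrt r\,e_1)\right|\leq C\,K(f,r). \]
This proves the claim for $|x_1|^s$. The same lemma and Corollary~\ref{cor:equiv} show that $\kappa(f)<\infty$ implies $f\in C^2(Q)$.

Finally, suppose that $\kappa$ is finite on all of $C^2(Q)$. Each seminorm $f\mapsto K(f,r)/r$ is continuous in the uniform norm, so the uniform boundedness principle gives $K(f,r)\leq Cr\|f\|_{C^2}$. The function $f(x)=\max(x_1,0)^2$ is a uniform limit of a bounded sequence in $C^2(Q)$. It would therefore satisfy $K(f,r)\leq Cr$ and $\kappa(f)<\infty$, although it is not in $C^2(Q)$.
\end{proof}

For the classes in Example~\ref{exm:iv} with bounded data, the squared loss and every other loss with a H\"older continuous Hessian thus give the rate $n^{-1/2}$ for the global optimum, with no logarithmic factor and no dependence on the number of parameters. On the other hand, the Huber and squared hinge losses admit no bound of the form \eqref{eq:contraction} if a break point lies inside $Q$, although they are convex and have Lipschitz gradients.

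\begin{remark}
For a single function of a mean, a sample size that adapts to the data can make unbiased estimation with bounded variance and cost possible where a preassigned one cannot \cite[Section~11]{N26}. The algorithms in the definition of $e_n$ are fully adaptive. Nevertheless it is the preassigned notion that appears in Theorem~\ref{thm:main1}. The reason is that a class can contain many functions whose conditional means at the same $\xi$ are unrelated, and a sampling rule cannot adapt to all of them at once.
\end{remark}

\section{Sharper rates for a special case}\label{sec:special}
Theorem~\ref{thm:main1}(ii) describes the worst class of a given Rademacher complexity. More information on the class can lower the required smoothness. For $p>0$ and $\Lambda\geq1$, let $\mathfrak G(p,\Lambda)$ be the family of classes that contain, for every $0<t\leq1$, a $t$-net in the uniform norm with at most $\exp(\Lambda t^{-p})$ elements. Without nesting, Dudley's entropy bound gives the rate $(\Lambda/n)^{\min(1/2,1/p)}$ for $p\neq2$ and Lipschitz losses. Define
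\[ s_p=1+\min(p/2,\,2/p). \]

\begin{theorem}\label{thm:main2}
Let $s,p>0$ with $p\neq2$ and $s\neq s_p$, and put $\gamma=\min\{1/2,\ 1/p,\ s/(2+p)\}$. There exist $c,C>0$, depending only on $k,s,p$, such that for all $n\geq2$ and $C\log n\leq\Lambda\leq n$,
\[ c\left(\frac\Lambda n\right)^{\gamma}\leq\sup_{f\in H^s}\ \sup_{\Gcal\in\mathfrak G(p,\Lambda)}e_n(f,\Gcal)\leq C\left(\frac\Lambda n\right)^{\gamma}. \]
The upper bound holds for all $1\leq\Lambda\leq n$.
\end{theorem}

The proof is in Appendix~\ref{app:entropy}. The rate is that of the non-nested problem if $s>s_p$, and is slower by a power if $s<s_p$. The threshold $s_p$ tends to $1$ for very small and for very large classes. It approaches its maximum value $2$ as $p\to2$, in agreement with Corollary~\ref{cor:rates}.

\section{Concluding remarks}
Unbiased gradient estimators were introduced into CSO so that the theory of stochastic gradient descent could be applied without change. We have shown that, for bounded problems, the existence of such an estimator is equivalent to learnability at the Rademacher rate for all classes, and that its best cost--moment product plays the role of the squared Lipschitz constant in the contraction inequality.

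The following questions remain open.
\begin{itemize}
\item Like empirical risk minimization over a general class, our algorithm need not be computationally efficient. It would be useful to attain the same bound with a small number of calls to a minimization oracle.
\item Our constants depend on $k$, and the lower bound needs $r\geq C\sqrt{(\log n)/n}$. We do not know the sharp dependence on $k$, or the exact rate for every $f$ when $r$ is of order $n^{-1/2}$.
\end{itemize}

\appendix

\section{Proof of Lemma~\ref{lem:w}}\label{app:w}
For $\mu\in Q$, let $\mathsf P_\mu$ be the product law on $\{\pm2\}^k$ with mean $\mu$, and let $\EE_\mu$ denote expectation for i.i.d.\ inputs from $\mathsf P_\mu$. A \emph{coin estimator} is defined like an estimator, except that only these input laws are considered. From $k$ inputs with an arbitrary law on $2Q$ and mean $\mu$, we obtain one sample of $\mathsf P_\mu$ by rounding the $i$-th coordinate of the $i$-th input at random to $\pm2$, preserving its mean. Hence
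\begin{align}\label{eq:coin}
 w(h)\leq\sqrt{k\,\EE[M]\,V}\quad\text{for every coin estimator of $h$.}
\end{align}
Conversely, given an estimator of $h$, put $p_m=\PP(M=m)$ and $t_m(y)=\EE[T(S;y)\mid M=m]$ for $y\in(\{\pm2\}^k)^m$. Then
\begin{align}\label{eq:series}
 h(\mu)=\sum_{m\geq1}p_m\EE_\mu[t_m],\qquad\sum_{m\geq1}p_m\EE_\mu\left[\|t_m\|_2^2\right]\leq V.
\end{align}

\begin{proof}[Proof of Lemma~\ref{lem:w}]
(a) Homogeneity is clear, and $\|h\|_\infty\leq\sqrt V\leq\sqrt{\EE[M]V}$. Given estimators of two nonzero functions, run the $i$-th one with probability $q_i\propto(V_i/\EE[M_i])^{1/2}$ and divide its output by $q_i$. This estimates the sum, and the product of cost and second moment is at most $(\sum_i\sqrt{\EE[M_i]V_i})^2$.

(b) A partial derivative of the polynomial $\EE_\mu[t_m]$ equals $\EE_\mu[t_m\Sigma_m]$, where the score $\Sigma_m$ has second moment at most $m/3$ for $\mu\in Q$. By the Cauchy--Schwarz inequality,
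\[ \sum_{m\geq L}p_m\left\|\EE_\mu[t_m\Sigma_m]\right\|_2\leq\left(V\,\EE[M\bsone_{M\geq L}]\right)^{1/2}. \]
So the differentiated series in \eqref{eq:series} converges uniformly, and $L=1$ gives the bound.

(c) Let $B<\infty$. By (a), (b) and the Arzel\`a--Ascoli theorem, $f\in C^1(Q)$ and $\nabla f_j\to\nabla f$ uniformly along a subsequence. We may assume $\nabla f\not\equiv0$. Choose estimators of $\nabla f_j$ with $\limsup_j\EE[M_j]V_j\leq B^2$. Since $\EE[M_j]\geq1$ and $V_j\geq\|\nabla f_j\|_\infty^2$, both factors are bounded. Put $\tau_m^j=(p_m^j)^{1/2}t_m^j$. For fixed $m$ and $y$, the sequence $\tau_m^j(y)$ is bounded by \eqref{eq:series}. Pass to a subsequence along which $\EE[M_j]$, $V_j$, and all $p_m^j$ and $\tau_m^j(y)$ converge, and denote the last two limits by $p_m$ and $\tau_m(y)$.

By tightness, $\sum_mp_m=1$. The terms with $m\geq L$ in the series for $\nabla f_j$ sum to at most $(\EE[M_j]V_j/L)^{1/2}$ in norm, so that $\nabla f(\mu)=\sum_mp_m^{1/2}\EE_\mu[\tau_m]$. Thus $t_m=p_m^{-1/2}\tau_m$, for $p_m>0$, defines a coin estimator of $\nabla f$. By Fatou's lemma it has $\EE[M]V\leq B^2$, and \eqref{eq:coin} applies.

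(d) We use the antithetic estimator of \cite{BG15,GK23} with base sample size $m_0=\lceil t^{-2}\rceil$. At level $\ell$, let $\overline Y$ be the mean of $m_02^\ell$ inputs. For $\ell\geq1$, let $\overline Y^{(a)}$ and $\overline Y^{(b)}$ be the means of the two halves. Put $\Delta\psi_0=h(\overline Y)$ and
\[ \Delta\psi_\ell=h(\overline Y)-\tfrac12\left(h(\overline Y^{(a)})+h(\overline Y^{(b)})\right),\qquad\ell\geq1. \]
Taylor's theorem gives $\|\Delta\psi_\ell\|_2\leq Ct^{-2}\|\overline Y^{(a)}-\overline Y^{(b)}\|_2^2$ for $\ell\geq1$. Hence $\EE[\|\Delta\psi_\ell\|_2^2]\leq C4^{-\ell}$ for all $\ell\geq0$. The expectations telescope to $h(\EE[Y_1])$. It remains to draw $\ell$ with probability $\omega_\ell\propto2^{-3\ell/2}$ and return $\Delta\psi_\ell/\omega_\ell$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main1}(i)}\label{app:upper}
Besides the scalar contraction inequality, we use two published results.

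The first is the majorizing measure theorem \cite{T14}. If $(X_g)_{g\in\Gcal}$ is a centered Gaussian process with canonical distance $d$, then there are $\Gcal_j\subseteq\Gcal$ with $|\Gcal_0|=1$ and $|\Gcal_j|\leq2^{2^j}$ such that $\sup_g\sum_{j\geq0}2^{j/2}d(g,\Gcal_j)\leq C\,\EE[\sup_gX_g]$.

For the second, a set of points is \emph{$t$-shattered} by a real function class if there are levels $\lambda_i$ such that, for every subset of the points, some function is at most $\lambda_i$ on the subset and at least $\lambda_i+t$ off it. A special case of \cite[Theorem~4.4]{RV06} states that, for absolute constants $c$ and $C$, any class of $[0,1]$-valued functions on $L$ points has a $1/8$-net in the uniform norm whose cardinality $\mathcal N$ satisfies
\begin{align}\label{eq:RV}
 \log\mathcal N\leq Cv\log^2(2L/v).
\end{align}
Here $v$ is the largest size of a $c$-shattered set, and the bound is read as $0$ if $v=0$.

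In the next two lemmas we fix $N\in\NN$ and put $r=\Rad_N(\Gcal)$. The first collects standard facts.

\begin{lemma}\label{lem:rad}
Let $R_m=m\Rad_m(\Gcal)$.
\begin{enumerate}
\item[(a)] $R_m\leq2\sqrt{mN}\,r$ for $1\leq m\leq2N$.
\item[(b)] $\|g-g'\|_\infty\leq6\sqrt N\,r$ for all $g,g'\in\Gcal$.
\item[(c)] For any $z_1,\ldots,z_N$ and independent standard Gaussian vectors $G_i\in\RR^k$, we have $\EE[\sup_g\sum_i\langle G_i,g(z_i)\rangle]\leq CNr$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The sequence $R_m$ is nondecreasing and subadditive, which settles the case $m\geq N$. If $m<N$, repeat each of $m$ points $\lfloor N/m\rfloor$ times. Jensen's and Khintchine's inequalities give $R_N\geq(\lfloor N/m\rfloor/2)^{1/2}R_m\geq\frac12(N/m)^{1/2}R_m$.

(b) We have $R_1\geq\frac12\EE|\langle\epsilon_1,g(z)-g'(z)\rangle|\geq2^{-3/2}\|g(z)-g'(z)\|_2$. Now use (a).

(c) Write each Gaussian coordinate as its sign times $\int_0^\infty\bsone_{|G_{ij}|>t}\,dt$. If $N(t)$ counts the indices $i$ with $\max_j|G_{ij}|>t$, then the expectation is at most $\int_0^\infty\EE[R_{N(t)}]\,dt$, with $R_0=0$. Use (a) and $\EE[N(t)]\leq2kNe^{-t^2/2}$.
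\end{proof}

Let $z_1,\ldots,z_N$ be an i.i.d.\ pilot sample, and let $z_1',z_2',\ldots$ be further independent copies of $z$. For a fixed function $v$ and $b\in\NN$, define
\[ \|v\|_{\mathrm{pil}}=\left(\frac1N\sum_{i=1}^N\|v(z_i)\|_2^2\right)^{1/2},\qquad \|v\|_{(b)}=\EE\left[\left(\frac1b\sum_{i=1}^b\|v(z_i')\|_2^2\right)^{1/2}\right]. \]
The second quantity lies between the $L_1$ and $L_2$ norms, and controls the error of an average over $b$ clusters. It can be bounded in terms of the pilot sample as follows. What matters is that the exponent of $b$ is less than $1/2$.

\begin{lemma}\label{lem:transfer}
There is a function $D$ of the pilot sample with $\EE[D]\leq Cr$ such that
\[ \|g-g'\|_{(b)}\leq C\|g-g'\|_{\mathrm{pil}}+b^{1/4}D\qquad\text{for all $g,g'\in\Gcal$ and $b\in\NN$.} \]
\end{lemma}

\begin{proof}
By treating the coordinates separately we may assume $k=1$, and by Lemma~\ref{lem:rad}(b) we may assume $r>0$. Let $\Hcal=\{|g-g'|:g,g'\in\Gcal\}$. If $\Hcal$ $t$-shatters $m\leq2N$ points, then the contraction inequality gives $mt/2\leq2R_m$. By Lemma~\ref{lem:rad}(a),
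\begin{align}\label{eq:fat}
 m\leq64Nr^2/t^2.
\end{align}

Write $P$ for the law of $z$ and $P_N$ for the empirical law of the pilot sample. Let $C_0\geq8$ be a large absolute constant. For $q\in\{1/2,1/4,\ldots\}$ and $u=2^iC_0rq^{-2/3}$ with $i=0,1,\ldots$, consider the event
\[ E_{q,u}=\left\{\text{some $h\in\Hcal$ has $P(h>3u)>q$ and $P_N(h>u)\leq q/8$}\right\}. \]
By Lemma~\ref{lem:rad}(b), this event is empty unless $Nq\geq8N^{1/4}$ and $2^i\leq\sqrt N$. At most $C\log^2(2N)$ pairs $(q,u)$ remain, and we fix one of them.

Since $Nq\geq8$, Chebyshev's inequality shows that $\PP(E_{q,u})$ is at most twice the probability that some $h$ exceeds $3u$ at no fewer than $Nq/2$ of the points $z_1',\ldots,z_N'$ and exceeds $u$ at no more than $Nq/8$ pilot points. Condition on the unordered pairs $\{z_i,z_i'\}$ and apply \eqref{eq:RV} to the functions $\min(h/(4u),1)$ on these $2N$ points. By \eqref{eq:fat} we have $v\leq CNq^{4/3}/C_0^2$. Therefore, for $C_0$ large enough,
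\[ \log\mathcal N\leq CN^{1/4}v^{3/4}\leq Nq/24. \]
If a net element $\varphi$ approximates $\min(h/(4u),1)$, then the set $I=\{\varphi>1/2\}$ lies between $\{h>3u\}$ and $\{h>u\}$. So, on the event in question, one of these $\mathcal N$ sets has $|I|\geq Nq/2$, and its number of primed points exceeds its number of pilot points by at least $3|I|/5$. Under random swaps within the pairs, this difference is a sum of at most $|I|$ independent signs. By Hoeffding's inequality, each set contributes a probability of at most $e^{-Nq/12}$. Hence $\PP(E_{q,u})\leq2e^{-Nq/24}\leq2\exp(-N^{1/4}/3)$, and the union $E$ of all the events has $\PP(E)\leq C/\sqrt N$.

For $h\in\Hcal$, let $h^*(q)=\inf\{u\geq0:P(h>u)\leq q\}$, and define $h_N^*$ in the same way from $P_N$. Suppose that $E$ does not occur. For dyadic $q$, the smallest grid value $u\geq h_N^*(q/8)$ satisfies $h^*(q)\leq3u$. By monotonicity,
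\[ h^*(q)\leq6h_N^*(q/16)+Crq^{-2/3}\qquad\text{for all $0<q<1$.} \]
If $U_1,U_2,\ldots$ are independent and uniform on $[0,1]$, then $h^*(U_i)$ has the law of $h(z)$. Moreover $\EE[h_N^*(U_i/16)^2]\leq16\|h\|_{\mathrm{pil}}^2$, the pilot sample being fixed. Since the $\ell_2$ norm is at most the $\ell_{4/3}$ norm,
\[ \EE\left[\left(\sum_{i=1}^bU_i^{-4/3}\right)^{1/2}\right]\leq\EE\left[\left(\sum_{i=1}^bU_i^{-8/9}\right)^{3/4}\right]\leq(9b)^{3/4}. \]
It follows that $\|h\|_{(b)}\leq24\|h\|_{\mathrm{pil}}+Crb^{1/4}$. On $E$ we use Lemma~\ref{lem:rad}(b) instead. Thus we can take $D=Cr(1+\sqrt N\bsone_E)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main1}(i)]
Replacing $f$ by $\tilde f$ changes any excess risk by at most $2\|f-\tilde f\|_\infty$. So it suffices to prove
\begin{align}\label{eq:goal}
 e_n(f,\Gcal)\leq C\sqrt{\EE[M]V}\,\Rad_n(\Gcal)
\end{align}
when $f\in C^1(Q)$ and an estimator of $\nabla f$ is given. Note that $\|\nabla f\|_\infty\leq\sqrt V$. Put $N=\lfloor n/(3\EE[M])\rfloor$. If $N<8$, then $n\leq24\EE[M]$, and any fixed output satisfies \eqref{eq:goal} by Lemma~\ref{lem:rad}(b) with $n$ in place of $N$. Assume $N\geq8$ and let $r=\Rad_N(\Gcal)$. The algorithm draws a pilot sample of size $N$ and then $N$ independent clusters. Its expected cost is $N(2+\EE[M])\leq n$.

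Let $j_0\geq1$ be the largest integer with $2^{j_0+2}\leq N$. By Lemma~\ref{lem:rad}(c) and the majorizing measure theorem, there are $\Gcal_0=\{g_0\},\Gcal_1,\ldots,\Gcal_{j_0}\subseteq\Gcal$ with $|\Gcal_j|\leq2^{2^j}$ and
\begin{align}\label{eq:chain}
 \sup_{g\in\Gcal}\sum_{j=0}^{j_0}2^{j/2}\|g-\pi_jg\|_{\mathrm{pil}}\leq C\sqrt N\,r,
\end{align}
where $\pi_jg$ is a nearest point in $\Gcal_j$. There are countably many candidates for these sets, and the algorithm takes the first one that satisfies \eqref{eq:chain}.

For $1\leq j\leq j_0$, form $B_j=2^{j+2}$ disjoint blocks of $b_j=\lfloor N/B_j\rfloor\geq N2^{-j-3}$ clusters. For $(g,g')\in\Gcal_j\times\Gcal_{j-1}$, let $\widehat D_j(g,g')$ be a median of the block averages of $X(g,g')$. Define
\[ \widehat F(g)=\sum_{j=1}^{j_0}\widehat D_j(\pi_jg,\pi_{j-1}g). \]
This function takes finitely many values, and the algorithm returns a minimizer.

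Condition on the pilot sample. By symmetrization, Jensen's inequality and \eqref{eq:linkmoments}, the expected absolute error of one block average is at most
\[ \frac2{b_j}\EE\left[\left(\sum_{i=1}^{b_j}X_i(g,g')^2\right)^{1/2}\right]\leq a_j(g,g'):=2\sqrt{V/b_j}\,\|g-g'\|_{(b_j)}. \]
If the median has error larger than $t\,a_j(g,g')$, then so do at least half of the blocks. For $t\geq1$, Markov's inequality bounds the probability of this by $2^{B_j}t^{-B_j/2}$. There are at most $2^{B_j/2}$ pairs at level $j$. Let $Z$ be the smallest number such that every $\widehat D_j(g,g')$ has error at most $Za_j(g,g')$. Then $\PP(Z>t)\leq\sum_j(8/t)^{B_j/2}\leq2(8/t)^4$ for $t\geq16$. So the conditional expectation of $Z$ is at most $C$.

By Lemma~\ref{lem:transfer} and \eqref{eq:chain}, for every $g\in\Gcal$ we have
\begin{align*}
 \left|\widehat F(g)-F(\pi_{j_0}g)+F(g_0)\right|&\leq CZ\sqrt V\sum_{j=1}^{j_0}\left(\sqrt{2^j/N}\,\|\pi_jg-\pi_{j-1}g\|_{\mathrm{pil}}+b_j^{-1/4}D\right)\\
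 &\leq CZ\sqrt V(r+D),
\end{align*}
because $\sum_jb_j^{-1/4}\leq C$. Since $2^{j_0+3}>N$, we also have
\[ |F(g)-F(\pi_{j_0}g)|\leq\sqrt V\,\|g-\pi_{j_0}g\|_{(1)}\leq C\sqrt V(r+D). \]
Hence $\EE[\sup_g|\widehat F(g)-F(g)+F(g_0)|]\leq C\sqrt V\,r$, and the excess risk is at most twice this. Finally, Lemma~\ref{lem:rad}(a) gives $r\leq2\sqrt{n/N}\,\Rad_n(\Gcal)\leq C\sqrt{\EE[M]}\,\Rad_n(\Gcal)$, which proves \eqref{eq:goal}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main1}(ii)}\label{app:lower}
For real-valued $h\in C(Q)$ and $0<\delta\leq1$, define
\[ [h]_\delta=\inf\left\{\|h-\tilde h\|_\infty+\delta\,w(\tilde h):\ w(\tilde h)<\infty\right\}. \]
By Lemma~\ref{lem:w}(a) and (b), this is a norm satisfying
\begin{align}\label{eq:bracket}
 \delta\|h\|_\infty\leq[h]_\delta\leq\|h\|_\infty,\qquad|h(\mu)-h(\mu')|\leq C\left(1+\|\mu-\mu'\|_2/\delta\right)[h]_\delta.
\end{align}
For $0<t\leq1$ and $u\in Q$, we write
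\[ D_{t,u}f(\mu)=f((1-t)\mu+tu)-f(\mu). \]
We first bound $K(f,\cdot)$ in terms of these differences. We then use duality to find a perturbation that is hard to detect with a prescribed number of inner samples. Lastly we hide this perturbation in a class on which adaptive sampling does not help.

The first lemma follows the pattern of the classical comparison between $K$-functionals and moduli of smoothness \cite{DL93}.

\begin{lemma}\label{lem:smooth}
For $0<\delta\leq1$, we have $K(f,\delta^2)\leq C\max_{u\in Q}[D_{\delta,u}f]_\delta$.
\end{lemma}

\begin{proof}
The maximum exists by continuity. Call it $\varepsilon$. Fix a smooth probability density $\phi$ supported in the interior of $Q$, and put
\[ \Acal h(\mu)=\int h((1-\delta)\mu+\delta u)\phi(u)\,du=\int_Qh(x)\,\delta^{-k}\phi\left(\frac{x-(1-\delta)\mu}{\delta}\right)dx. \]
We have $w(\Acal h)\leq w(h)$, as one can draw $u$ from $\phi$ and apply an estimator of $h$ to the inputs $(1-\delta)Y_i+\delta u$. The last integral is defined for all $\mu\in\RR^k$, is bounded by $\|h\|_\infty$, and has second derivatives bounded by $C\delta^{-2}\|h\|_\infty$. So Lemma~\ref{lem:w}(d) gives $w(\Acal h)\leq C\delta^{-1}\|h\|_\infty$. Combining these two bounds, and using \eqref{eq:bracket} for the second inequality below, we get
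\begin{align}\label{eq:A}
 w(\Acal h)\leq C\delta^{-1}[h]_\delta,\qquad\|h-\Acal h\|_\infty\leq C[h]_\delta.
\end{align}
Since $\int\partial_i\phi=0$, we have
\[ \Acal f-f=\int D_{\delta,u}f\,\phi(u)\,du,\qquad\partial_i\Acal f=-\frac{1-\delta}\delta\int D_{\delta,u}f\,\partial_i\phi(u)\,du, \]
as integrals of continuous $C(Q)$-valued functions. Hence $[f-\Acal f]_\delta\leq\varepsilon$ and $[\partial_i\Acal f]_\delta\leq C\varepsilon/\delta$. For $\tilde f=(3\Acal^2-2\Acal^3)f$ we have
\[ f-\tilde f=(I+2\Acal)(I-\Acal)^2f,\qquad\partial_i\tilde f=\left(3(1-\delta)I-2(1-\delta)^2\Acal\right)\Acal\,\partial_i\Acal f. \]
Now \eqref{eq:A} gives $\|f-\tilde f\|_\infty\leq C\varepsilon$ and $w(\nabla\tilde f)\leq\sum_iw(\partial_i\tilde f)\leq C\varepsilon/\delta^2$.
\end{proof}

Duality between estimators and perturbations of a prior is classical, see \cite{B49,PW19}. We need a version in which one perturbation works for all sample sizes.

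\begin{lemma}\label{lem:dual}
For $h\in C(Q)$ and $0<\delta\leq1$, there are a probability measure $\nu$ on $Q$ and a measurable $\theta:Q\to[-1,1]$ with $\int\theta h\,d\nu=[h]_\delta/2$ and the following property. If $\mu\sim\nu$ and, given $\mu$, the variables $Y_1,Y_2,\ldots$ are i.i.d.\ from $\mathsf P_\mu$, then $\Theta_m=\EE[\theta(\mu)\mid Y_1,\ldots,Y_m]$ satisfies
\[ \EE[\Theta_m^2]\leq k\delta^2m/2\qquad\text{for all $m\geq1$.} \]
\end{lemma}

\begin{proof}
By the Hahn--Banach and Riesz theorems, there is a signed measure $\sigma$ on $Q$ with $\sigma(h)=[h]_\delta$ and $|\sigma(\tilde h)|\leq[\tilde h]_\delta$ for all $\tilde h\in C(Q)$. In particular, its total variation $\|\sigma\|$ is at most $1$, and $\sigma(\tilde h)\leq\delta w(\tilde h)$. For $m\geq1$ and a real function $\tau$ on $(\{\pm2\}^k)^m$, define
\[ \Phi_{m,\tau}(\mu)=2\int\EE_{\mu'}[\tau]\,d\sigma(\mu')-\EE_\mu[\tau^2]-k\delta^2m. \]
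A convex combination of such functions corresponds to a random choice of $(m,\tau)$, that is, to a coin estimator of some polynomial $\tilde h$. The minimum of the combination over $\mu$ is $2\sigma(\tilde h)-V-k\delta^2\EE[M]$. This is nonpositive, since \eqref{eq:coin} gives $\sigma(\tilde h)\leq\delta\sqrt{k\EE[M]V}$. Thus the convex hull of the $\Phi_{m,\tau}$ does not meet the open cone of strictly positive functions in $C(Q)$. By separation, there is a probability measure $\nu_0$ with $\nu_0(\Phi_{m,\tau})\leq0$ for all $m$ and $\tau$.

Let $\nu=\frac12(|\sigma|+(2-\|\sigma\|)\nu_0)$ and $\theta=\frac12\,d\sigma/d\nu$. Then $|\theta|\leq1$, $\nu_0\leq2\nu$ and $\int\theta h\,d\nu=[h]_\delta/2$. The choice $\tau=\Theta_m$ gives
\[ 0\geq\nu_0(\Phi_{m,\Theta_m})\geq4\EE[\theta(\mu)\Theta_m]-2\EE[\Theta_m^2]-k\delta^2m=2\EE[\Theta_m^2]-k\delta^2m.\qedhere \]
\end{proof}

\begin{proposition}\label{prop:hard}
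Let $n\geq2$, $1/n\leq\delta\leq1$, $0<t\leq1$ and $u\in Q$. There are finite classes $\Gcal$ and $\Gcal^0$ with
\[ \log|\Gcal^0|\leq C\log n,\qquad\log|\Gcal|\leq C(n\delta^2+\log n), \]
such that every member of $\Gcal$ is within uniform distance $3\sqrt k\,t$ of $\Gcal^0$, and such that $e_n(f,\Gcal)\geq[D_{t,u}f]_\delta/64$ for every $f\in C(Q)$.
\end{proposition}

\begin{proof}
Put
\[ n'=8n,\qquad\lambda=k\delta^2,\qquad A=16n^2n'^2,\qquad J=\left\lceil8e^{2\lambda n'}\log(8A\,4^{n'})\right\rceil. \]
The outer variable takes values in $\NN$. The inner variable consists of vectors $Y_\alpha\in\{\pm2\}^k$ and signs $a_{\alpha j}$, for $1\leq\alpha\leq A$ and $1\leq j\leq J$. Let $\Gcal^0$ consist of the functions $Y_\alpha$, and let $\Gcal$ consist of the functions
\[ g_{\alpha j}=Y_\alpha+t\,\bsone_{a_{\alpha j}=1}(u-Y_\alpha). \]
These classes have the stated sizes and distance. It remains to bound the risk.

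\emph{The laws.} Let $h=D_{t,u}f$ and take $\nu$ and $\theta$ from Lemma~\ref{lem:dual}. A \emph{mark} consists of points $\mu_1,\ldots,\mu_A\in Q$ and signs $(a_{\alpha j})$. Given a mark, an inner sample reveals its signs together with independent vectors $Y_\alpha\sim\mathsf P_{\mu_\alpha}$. Under the reference law $\Pi_0$, all entries of the mark are independent, with $\mu_\alpha\sim\nu$ and uniform signs. Let $\Pi_{\alpha j}$ have density $1-a_{\alpha j}\theta(\mu_\alpha)$ with respect to $\Pi_0$.

The conditional mean of $g_{\alpha'j'}$ given a mark lies in $Q$, and the value of $f$ there is $f(\mu_{\alpha'})+\bsone_{a_{\alpha'j'}=1}h(\mu_{\alpha'})$. Under $\Pi_{\alpha j}$ this has expectation
\begin{align}\label{eq:gap}
 \nu(f)+\tfrac12\nu(h)-\tfrac14[h]_\delta\,\bsone_{(\alpha',j')=(\alpha,j)}.
\end{align}

To obtain an admissible law, let $\xi$ be uniform on $\{1,\ldots,L\}$, and attach to its $L$ values independent marks drawn from one of these mark laws. As $L\to\infty$, the objective under $\Pi_{\alpha j}$ converges in mean to \eqref{eq:gap}, uniformly on the finite class. Also, the first $n'$ outer samples are distinct except with probability $n'^2/L$. Up to this probability, the first $n'$ steps of an algorithm have the same law as in the \emph{ideal experiment}, in which every new outer sample receives a fresh independent mark.

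Fix an algorithm with expected cost at most $n$, and let $E_0$ be the event that it stops within $n'$ steps. Write $\PP_0$ and $\PP_{\alpha j}$ for probabilities in the ideal experiments. By Markov's inequality, $\PP_0(E_0)\geq3/4$ for large $L$. In view of \eqref{eq:gap}, it suffices to prove for all such $L$ that
\begin{align}\label{eq:error}
 \frac1{AJ}\sum_{\alpha,j}\PP_{\alpha j}\left(E_0,\ \widehat g\neq g_{\alpha j}\right)\geq\frac1{16}.
\end{align}

\emph{The likelihood ratio.} Generate in advance $n'$ marks and $n'$ inner samples for each. Let $a^{(i)}_{\alpha j}$ be the signs of the $i$-th mark. Let $\Theta^{(i)}_{\alpha,m}$ be the statistic $\Theta_m$ evaluated on the vectors $Y_\alpha$ of its first $m$ inner samples, and put $\Theta^{(i)}_{\alpha,0}=0$. Suppose that the algorithm stops after taking $m_i$ inner samples at the $i$-th outer sample, with $\sum_im_i\leq n'$. Its own decisions cancel from the likelihood ratio of its observations, and this ratio between $\PP_{\alpha j}$ and $\PP_0$ is
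\begin{align}\label{eq:LR}
 W_{\alpha j}=\prod_{i=1}^{n'}\left(1-a^{(i)}_{\alpha j}\Theta^{(i)}_{\alpha,m_i}\right).
\end{align}
We define two events that do not depend on the algorithm.

Let $E_1$ be the event that $A^{-1}\sum_\alpha(\Theta^{(i)}_{\alpha,m})^2\leq\lambda m$ for all $1\leq i,m\leq n'$. Under $\PP_0$ the summands are independent, lie in $[0,1]$, and have mean at most $\lambda m/2$ by Lemma~\ref{lem:dual}. Chebyshev's inequality gives $\PP_0(E_1^c)\leq2n'^2/(A\lambda)\leq1/8$.

Let $E_2$ be the event that, for every $\alpha$ and every vector $(m_i)$ of nonnegative integers with $\sum_im_i\leq n'$,
\[ \sum_i\left(\Theta^{(i)}_{\alpha,m_i}\right)^2\leq2\lambda n'\quad\Longrightarrow\quad\overline W_\alpha:=\frac1J\sum_jW_{\alpha j}\geq\frac12. \]
We bound its probability as in the soft-covering lemma of information theory \cite{C16}. Fix $\alpha$ and $(m_i)$, and condition on all the vectors $Y$. If the premise holds, then under $\PP_0$ the $J$ products \eqref{eq:LR} are i.i.d.\ and nonnegative, with mean $1$ and second moment $\prod_i(1+(\Theta^{(i)}_{\alpha,m_i})^2)\leq e^{2\lambda n'}$. The Chernoff bound, with $e^{-x}\leq1-x+x^2/2$ for $x\geq0$, shows that $\overline W_\alpha<1/2$ has probability at most $\exp(-Je^{-2\lambda n'}/8)$. There are at most $4^{n'}$ vectors $(m_i)$, so $\PP_0(E_2^c)\leq1/8$ by the choice of $J$.

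Thus $E_0\cap E_1\cap E_2$ has $\PP_0$-probability at least $1/2$. On this event, whichever counts $m_i$ the algorithm chose, the average over $\alpha$ of $\sum_i(\Theta^{(i)}_{\alpha,m_i})^2$ is at most $\lambda n'$. So at least $A/2$ indices have $\overline W_\alpha\geq1/2$, and at least $A/4$ of them differ from the first index $\widehat\alpha$ of the output. By a change of measure, the left-hand side of \eqref{eq:error} is at least
\[ \int_{E_0}\frac1A\sum_{\alpha\neq\widehat\alpha}\overline W_\alpha\,d\PP_0\geq\frac12\cdot\frac14\cdot\frac12=\frac1{16}.\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main1}(ii)]
Apply Proposition~\ref{prop:hard} with $t=\delta$ and with the maximizing $u$ of Lemma~\ref{lem:smooth}. Then $e_n(f,\Gcal)\geq cK(f,\delta^2)$. Write each $g\in\Gcal$ as a member of $\Gcal^0$ plus a remainder, and apply the maximal inequality for finitely many Rademacher sums to both parts. For some $C_1\geq1$ depending only on $k$, this gives
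\[ \Rad_n(\Gcal)\leq\frac C{\sqrt n}\left(\sqrt{\log|\Gcal^0|}+\delta\sqrt{\log|\Gcal|}\right)\leq C_1\left(\delta^2+\sqrt{\frac{\log n}n}\right). \]
If $2C_1\sqrt{(\log n)/n}\leq r\leq1$, choose $\delta^2=r/(2C_1)$. Then $1/n\leq\delta\leq1$, $\Rad_n(\Gcal)\leq r$, and $K(f,\delta^2)\geq K(f,r)/(2C_1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main2}}\label{app:entropy}
In this appendix constants may depend on $k$, $s$ and $p$. Put $\vartheta=\min(1/2,1/p)$, so that $s_p=(2+p)\vartheta$.

\begin{proof}[Proof of the upper bound]
Decompose $f=\sum_\ell f_\ell$ as in \eqref{eq:pieces}, and let $F_\ell$ be the objective with outer function $f_\ell$. We assign to it a budget $n_\ell>0$ and put $x_\ell=\Lambda2^{(2+p)\ell}/n_\ell$. We claim that there is an estimate $\widehat F_\ell$ of expected cost at most $n_\ell$ with
\begin{align}\label{eq:level}
 \EE\left[\sup_{g\in\Gcal}|\widehat F_\ell(g)-F_\ell(g)|\right]\leq C2^{-s\ell}\min(1,x_\ell)^\vartheta.
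\end{align}
If $x_\ell$ exceeds a small constant, take $\widehat F_\ell=0$. Otherwise \eqref{eq:pieces} allows $N\asymp n_\ell4^{-\ell}=\Lambda2^{p\ell}/x_\ell$ clusters for each of the estimators of $f_\ell$ and $\nabla f_\ell$. Let $\pi_j$ be a projection onto the given $2^{-j}$-net, and let $B_j=\lceil4\Lambda2^{pj}\rceil$. The largest $j_1$ with $B_{j_1}\leq N$ satisfies $j_1\geq\ell$ and $2^{p(j_1-\ell)}\asymp1/x_\ell$.

Estimate $F_\ell(\pi_\ell g)$ by a median of $B_\ell$ block averages of the estimator of $f_\ell$. For $\ell<j\leq j_1$, estimate $F_\ell(\pi_jg)-F_\ell(\pi_{j-1}g)$ by a median of $B_j$ block averages of \eqref{eq:link}. Let $\widehat F_\ell(g)$ be the sum of these estimates. By \eqref{eq:linkmoments} and \eqref{eq:pieces}, a block average at scale $j=\ell+i$ has standard deviation at most $C2^{-s\ell-i}(x_\ell2^{pi})^{1/2}$. At most $e^{B_j/2}$ quantities are estimated at this scale. As in Appendix~\ref{app:upper}, the largest normalized error of the medians exceeds $t$ with probability at most $\sum_j(4e/t)^{B_j/2}$, which is at most $Ct^{-2}$ for $t\geq8e$. Also $|F_\ell(g)-F_\ell(\pi_{j_1}g)|\leq C2^{(1-s)\ell-j_1}$. So the expected uniform error is at most
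\[ C2^{-s\ell}\left(x_\ell^{1/2}\sum_{i=0}^{j_1-\ell}2^{(p/2-1)i}+x_\ell^{1/p}\right), \]
and \eqref{eq:level} follows since $p\neq2$.

Fix $0<\beta<|s-s_p|/\vartheta$. If $s>s_p$, take $n_\ell=cn2^{-\beta\ell}$. The errors \eqref{eq:level} then sum to at most $C(\Lambda/n)^\vartheta$. If $s<s_p$, define $L\geq0$ by $2^{(2+p)L}=n/\Lambda$ and take $n_\ell=cn2^{-\beta|\ell-L|}$. The error bounds decay geometrically on both sides of $L$, and they sum to at most $C2^{-sL}=C(\Lambda/n)^{s/(2+p)}$. In both cases $\sum_\ell n_\ell\leq n$ for small $c$, and only finitely many $\widehat F_\ell$ are nonzero. A minimizer of $\sum_\ell\widehat F_\ell$ attains the stated bound.
\end{proof}

\begin{proof}[Proof of the lower bound]
Let $(\Lambda/n)^{1/p}\leq t\leq1$ and $\delta^2=c_1\Lambda t^{-p}/n$, where $c_1\leq1$ is a small constant. Assume that $\Lambda/\log n$ exceeds a large constant. Then $1/n\leq\delta\leq1$, and the class of Proposition~\ref{prop:hard} with $u=e_1$ belongs to $\mathfrak G(p,\Lambda)$. Indeed, at radii $t'\geq6\sqrt k\,t$ it has a net with at most $|\Gcal^0|\leq e^\Lambda$ elements. At smaller radii we use the whole class, for which
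\[ \log|\Gcal|\leq C(c_1\Lambda t^{-p}+\log n)\leq\Lambda(6\sqrt k\,t)^{-p}\leq\Lambda t'^{-p}. \]

First let $f\in H^s$ be a positive multiple of $x_1$ on $Q$. By \eqref{eq:bracket}, $[D_{t,e_1}f]_\delta\geq c\,\delta t$. The choices $t=1$ and $t=(\Lambda/n)^{1/p}$ give the lower bounds $c(\Lambda/n)^{1/2}$ and $c(\Lambda/n)^{1/p}$. This settles the case $s>s_p$.

If $s<s_p$, then $s<2$, and we can take $f\in H^s$ equal to a positive multiple of $|x_1|^s$ on $Q$. Let $t=(\Lambda/n)^{1/(2+p)}$, so that $\delta=\sqrt{c_1}\,t$. For $h=D_{t,e_1}f$ we have $h(0)=ct^s$ and $h(-te_1)=c(t^{2s}-t^s)\leq0$. Hence \eqref{eq:bracket} gives $[h]_\delta\geq ct^s=c(\Lambda/n)^{s/(2+p)}$, and Proposition~\ref{prop:hard} completes the proof.
\end{proof}

\end{document}
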